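# Welfare Guarantees for Preference Alignment via One-Sided Active Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

Active alignment methods decide which pairs of responses get labeled and then fit one Bradley–Terry reward to the labels. When annotators disagree, no single reward is correct, and the choice of pairs changes what the fit converges to. The AE-Borda-DPO method of Mehta et al. chooses one response in each pair actively and draws the other from a fixed reference policy. We ask what this fixed opponent buys. Our measure is distortion, the worst-case ratio between the best average utility and that of the top-rated response. For every connected distribution $\nu$ of comparison pairs, we prove that the distortion is $(1+o(1))H(\nu)\beta/2$ as the annotators' inverse temperature $\beta$ grows, where $H(\nu)$ is computed from $\nu$ by linear programming. A fixed reference opponent forces $H\le4$, however the other response is chosen, and optimistic selection attains this constant. Unlimited adaptivity on one side therefore costs exactly a factor of two over passive sampling. In contrast, pooling $n$ rounds of on-policy pairs has worst-case distortion $(4^{n-1}+o(1))\beta$. Randomly substituting reference draws into arbitrary pairs keeps the distortion $O(\beta)$ if and only if the substitution rate exceeds $2/3$.

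## 1 Introduction

Reinforcement learning from human feedback (RLHF) and Direct Preference Optimization (DPO) [9] both summarize pairwise labels by a Bradley–Terry reward. Labels are expensive, so it is attractive to choose the pairs actively. Mehta et al. [7] do this asymmetrically. Their algorithm AE-Borda-DPO picks one response optimistically, samples its opponent from the supervised policy $\pi_{\rm SFT}$, and trains on the outcome with the DPO loss.

In their analysis, the random opponent is a device for reducing a duel to regression on a Borda function. If everyone shares one reward, the choice of opponent affects only the speed of learning. With a diverse population it also affects the limit. Gölz, Haghtalab and Yang [5] showed that independent draws from a single policy give a bounded loss of average utility, whereas some correlated pair distributions give an unbounded loss. An active learner builds its own pair distribution, so the passive guarantee does not cover it.

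This leads to our question. *Does drawing one response from a fixed reference protect average utility against arbitrary active selection of the other, and how much of this structure is needed?* Our contributions are:

- We determine the leading constant in the distortion of the Bradley–Terry fit for every connected distribution of pairs (Theorem 4.1).
- We show that one-sided selection has worst-case distortion $(2+o(1))\beta$, with a finite-sample guarantee for every adaptive rule (Theorem 4.2).
- We show that optimistic selection attains this constant, and that its fit need not estimate the Borda function it targets (Theorem 4.3).
- We find the exact cost of pooling data from $n$ policies, and the exact rate at which reference draws must be substituted into arbitrary pairs (Theorems 5.1 and 5.2).

## 2 Related Work

**Borda Functions and Active Exploration.** Xu et al. [12] optimize the probability of beating a random opponent. Mehta et al. [7] extend this to contexts and to opponents drawn from a language model. Their theorem concerns direct regression on the Borda function and does not cover their DPO variant. Siththaranjan et al. [10] show that under passive sampling the Bradley–Terry fit orders responses by Borda score.

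**Distortion of Alignment.** We use the model of Gölz et al. [5]. With one label per annotator, they prove that no method can guarantee distortion below $\frac\beta2\coth\frac\beta2$, and that Nash learning [8] attains this value. For the Bradley–Terry fit with i.i.d. responses and no KL constraint, they give a lower bound of $(1-o(1))\beta$ and an upper bound of $O(\beta^2)$. Alipour and Goyal [1] obtain a bound linear in $\beta$ for the Borda rule. Our formula recovers this passive case, which we do not claim as new. To our knowledge, no earlier upper bound covers the fit on one-sided or pooled data.

Lemma A.1 below refines the linearization lemma of [5]. Our lower bounds adapt two of their ideas: an intense minority facing a nearly indifferent majority, and chains in which each response beats a better one.

**Dependence on the Sampling Distribution.** Chen et al. [3] study how sampling changes the solutions of preference optimization and exhibit cycling in iterated versions. Brodkey, Tamez and Roth [2] also pair a policy sample with a random opponent. They reach the optimal constant of [5] by solving a game with importance-weighted estimates. Our subject is the unweighted DPO loss used in [7].

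## 3 Problem Setting

The context set $\mathcal X$ and action set $\mathcal A$ are finite, with $K=|\mathcal A|\ge2$. At step $t$ the learner submits $(x_t,a_t,a'_t)$ and observes $w_t\sim\mathrm{Bern}(f(x_t,a_t,a'_t))$. Each label comes from a fresh annotator, whose utility $u:\mathcal X\times\mathcal A\to[0,1]$ is drawn from an unknown population. Thus
$$f(x,a,a')=\mathbb E_u\,\rho\big(\beta(u(x,a)-u(x,a'))\big),\qquad \rho(s)=\frac1{1+e^{-s}}.$$
The *welfare* of an action is $W(x,a)=\mathbb E\,u(x,a)$, and $W^\star(x)=\max_aW(x,a)$.

Write $\mu$ for the reference policy $\pi_{\rm SFT}$, and assume $\mu_{\min}=\min_{x,a}\mu(a\mid x)>0$. Policies are unrestricted. With $r=\gamma\log(\pi/\mu)$, minimizing the DPO loss is the same as maximizing
$$\mathcal L_T(r)=\sum_{t\le T}\log\rho\big((2w_t-1)(r(x_t,a_t)-r(x_t,a_t'))\big).$$
This objective separates across contexts, so we usually fix $x$ and omit it. For a vector $z$ and a distribution $p$, write $z(p)=\sum_ap_az_a$. Given a fitted reward $\hat r$, define its gaps and residuals by
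$$g_a=\max_b\hat r_b-\hat r_a,\qquad R_{ab}=M_{ab}-\tanh\frac{\hat r_a-\hat r_b}2,\qquad\text{where } M_{ab}=2f(a,b)-1.$$

A distribution of pairs defines a *design*, the symmetric matrix $\nu_{ab}=\Pr(a,b)+\Pr(b,a)$. We assume throughout that its positive entries form a connected graph. Independent draws from $p$ and $q$ give the design
$$[p,q]_{ab}=p_aq_b+p_bq_a.$$

Since $\nu$ is connected and $0<f<1$, the expected negative log-likelihood is strictly convex and coercive modulo constants (see [4]). The *population fit* $\hat r$ is therefore unique up to a constant and continuous in $f$. It is characterized by
$$\sum_b\nu_{ab}R_{ab}=0\qquad\text{for every }a.\tag{1}$$
The *distortion* of the design is
$$\mathrm{Dist}_\beta(\nu)=\sup\ W^\star/W_{\hat a},\qquad \hat a\in\arg\max_a\hat r_a,$$
where the supremum is over populations with $W^\star>0$. Our results hold for any way of breaking ties.

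## 4 Active Exploration against a Reference Opponent

**The Fit and the Borda Function.** The generalized Borda function of [7] is $f^q(a)=\sum_bq_bf(a,b)$. Let $\hat f^q$ be the same quantity computed from the fitted model. If the selected action has distribution $p$ and its opponent has distribution $\mu$, then (1) reads
$$p_a\big(\hat f^\mu(a)-f^\mu(a)\big)+\mu_a\big(\hat f^p(a)-f^p(a)\big)=0.$$
For $p=\mu$, the fit reproduces $f^\mu$ exactly. Otherwise, frequently selected actions are rated mainly against $\mu$, and rarely selected ones mainly against $p$. Different actions then face different opponents, so guarantees for the Borda rule do not apply.

### 4.1 Methods

We analyze the following template.

> **Algorithm 1: One-sided active DPO**
>
> 1. **Input:** reference policy $\mu$ and any selection rule.
> 2. **For** $t=1,\dots,T$:
>    - Select $(x_t,a_t)$ using the history.
>    - Draw a fresh $a_t'\sim\mu(\cdot\mid x_t)$ and observe $w_t$.
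> 3. Find $\hat r$ with $\|\nabla\mathcal L_T(\hat r)\|_\infty\le1$.
> 4. **Output** the greedy policy for $\hat r$, or the DPO policy $\hat\pi\propto\mu e^{\hat r/\gamma}$.

The tolerance in step 3 covers samples for which no exact maximizer exists. It can always be met, since $\mathcal L_T$ has a Lipschitz gradient and is bounded above.

Call a rule *optimistic* if $a_{t+1}$ maximizes $\hat r_t+b_t$, where $\hat r_t$ is such a fit to the first $t$ labels and $\|b_t\|_\infty\to0$ almost surely. This idealizes AE-Borda-DPO, whose upper Borda estimate is increasing in the candidate's upper reward estimate. The implementation in [7] uses sampled candidates and one gradient step per batch on a neural network. We do not model those features.

### 4.2 Theoretical Analysis

We begin with the quantity that governs distortion. Fix a *root* $o\in\mathcal A$. Call a vector $z\ge0$ with $z_o>0$ *balanced* if some antisymmetric matrix $\Delta$ satisfies, for all $a$ and $b$,
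$$\Delta_{ob}=0,\qquad|\Delta_{ab}|\le\min(z_a,z_b),\qquad\sum_c\nu_{ac}(z_a-z_c+\Delta_{ac})=0.\tag{2}$$
The *Harnack constant* of the design is
$$H(\nu)=\sup\{z_a/z_o:\ a,o\in\mathcal A,\ z\text{ balanced with root }o\}.$$
With $\Delta=0$, a balanced vector is harmonic and hence constant. So $H$ measures how far the slack $\Delta$ lets such a vector vary. Normalizing $z_o=1$ shows that $H(\nu)$ is the largest value of $K^2$ linear programs, none of which involves the labels. It is finite by Theorem 5.1 applied to point masses.

**Theorem 4.1.** *For every design $\nu$ and every $\beta>0$,*
$$\mathrm{Dist}_\beta(\nu)\le H(\nu)\,\frac\beta2\coth\frac\beta2.$$
*Moreover, for every design,*
$$\lim_{\beta\to\infty}\frac{\mathrm{Dist}_\beta(\nu)}{\beta/2}=H(\nu).$$

**Theorem 4.2.** *(i) The supremum of $H([p,\mu])$ over all $K$, $p$ and full-support $\mu$ equals $4$.*

*(ii) Run Algorithm 1 with any selection rule. Let $T_x$ count the labels at context $x$, let $\delta\in(0,1)$, and put $\ell=\log(4|\mathcal X|K^2T/\delta)$. With probability at least $1-\delta$, for every $x$ with $T_x\ge1$ and every distribution $\pi$ on $\mathcal A$,*
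$$W(x,\pi)\ \ge\ \frac{\tanh(\beta/2)}{2\beta}\,W^\star(x)-\frac{g(x,\pi)}\beta-\frac{35}\beta\sqrt{\frac{K\ell}{T_x\,\mu_{\min}}}.$$

Reaching the constant does not require a contrived selection rule.

**Theorem 4.3.** *Fix $0<c<2$. For all large $\beta$ there is an instance with one context, four actions and a full-support reference, containing an action $o$ such that*
$$W_o\le W^\star/(c\beta)\qquad\text{and}\qquad f^\mu(o)<1/2,$$
*and every optimistic rule almost surely selects $o$ infinitely often.*

At those times $g_o\to0$, and with zero bonus $o$ maximizes the fit exactly. The fitted Borda value of $o$ is then at least $1/2-o(1)$, although its true value is below $1/2$. Hence $\hat f^\mu_t$ does not converge to $f^\mu$.

**Proof Overview.** We treat the fitted gaps $g$ as the utilities of one more annotator. The subtraction formula for $\tanh$ then writes each residual as $z_a-z_b$ plus an error of size at most $\min(z_a,z_b)$, where $z$ adds saturated welfare to saturated gap. Together with a minimum principle, this turns (1) into (2).

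Conversely, only the weighted row sums of $\Delta$ matter, and any feasible row sums can be produced by a random ranking. This lets us build a population from any balanced vector.

In a one-sided design, every neighborhood average of $z$ lies between $z(p)$ and $z(\mu)$. We show that these two numbers differ by at most a factor of two. Complete proofs are in Appendices A–D.

**Concrete Performance Bounds.** The greedy policy has $g(x,\pi)=0$. As $T_x$ grows, its distortion is thus at most $2\beta\coth(\beta/2)$, whatever $K$, $\mu$ and the selection rule. The DPO policy maximizes $\hat r(\pi)-\gamma\,\mathrm{KL}(\pi\|\mu)$. Comparing it with the greedy policy gives $g(x,\hat\pi)\le\gamma\log(1/\mu_{\min})$. The guarantee holds at all sampled contexts at once, in keeping with the worst-context objective of [7].

## 5 Extending beyond a Fixed Opponent

We now examine two natural departures from Algorithm 1.

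### 5.1 Pooling Data from Several Policies

Iterative pipelines such as [11] collect pairs from a changing policy and may refit on all the data gathered so far.

**Theorem 5.1.** *If $\nu$ is a mixture of designs $[\pi_i,\pi_j]$ formed from $n$ policies $\pi_1,\dots,\pi_n$, then*
$$H(\nu)\le2^{2n-1}.$$
*This constant is best possible, even for $\nu=\frac1n\sum_i[\pi_i,\pi_i]$ with full-support policies.*

Each round on its own has distortion at most $(1+o(1))\beta$, yet each additional pooled round can quadruple the distortion. Every pair of actions is compared in these examples, so the effect comes from the weights of the design. With a fixed opponent, pooling preserves the form of the design, because $\frac1n\sum_i[\pi_i,\mu]=[\frac1n\sum_i\pi_i,\mu]$.

### 5.2 Using the Reference Part of the Time

Suppose the learner proposes an arbitrary pair. With probability $\alpha$, a uniformly chosen member of the pair is replaced by a draw from $\mu$. If the proposals have design $\nu'$, the resulting design is
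$$\nu=(1-\alpha)\nu'+\alpha[p,\mu],\qquad p_a=\tfrac12\sum_b\nu'_{ab}.\tag{3}$$
Let $H_\alpha$ be the supremum of $H(\nu)$ over all $K$, $\nu'$ and full-support $\mu$.

**Theorem 5.2.** *If $0\le\alpha\le2/3$, then $H_\alpha=\infty$. If $2/3<\alpha\le1$, then*
$$\frac{\alpha}{3\alpha-2}\le H_\alpha\le\frac{16}{3\alpha-2}.$$

Both theorems are proved in Appendix E. The upper bound in Theorem 4.1 holds for every $\beta$, so its limit formula also applies to suprema over classes of designs. This gives the following table.

| Source of pairs | $\sup H$ | Worst-case distortion as $\beta\to\infty$ |
|---|---|---|
| Both responses from one policy | $2$ | $(1+o(1))\beta$ |
| One arbitrary, one from the reference | $4$ | $(2+o(1))\beta$ |
| Pooled from $n$ policies | $2^{2n-1}$ | $(4^{n-1}+o(1))\beta$ |
| Substitution rate $\alpha>2/3$ | $\Theta(1/(3\alpha-2))$ | $\Theta(\beta/(3\alpha-2))$ |
| Substitution rate $\alpha\le2/3$ | $\infty$ | not $O(\beta)$ |

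## 6 Summary

When annotators disagree, the DPO fit to optimistically selected pairs need not recover the Borda function. The fixed reference opponent nevertheless keeps the worst-case distortion within a factor of two of passive sampling as $\beta\to\infty$, for every selection rule. Pooling on-policy rounds, or using the reference too rarely, loses this protection.

Our results concern unrestricted policies and compare against the best action. They do not cover shared function approximation or a benchmark confined to a KL ball. The lower bounds are asymptotic in $\beta$, and those in Section 5 use worst-case sampling policies. Whether a standard iterative update produces the full factor $4^{n-1}$ remains open.

# Appendix

## A Residuals and Balanced Vectors

Put $\tau=\tanh(\beta/2)$. Let $Q_{ab}=\nu_{ab}/\sum_c\nu_{ac}$ be the transition matrix of the random walk on the design.

**Lemma A.1.** *For any population and any vector $\hat r$, define*
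$$z_a=\mathbb E\tanh(\beta u_a/2)+\tanh(g_a/2),\qquad\omega_a=(\beta W_a+g_a)/2.$$
*Then for all $a,b$:*

- *(a) $\tau W_a\le z_a\le\omega_a$;*
- *(b) $|R_{ab}-z_a+z_b|\le\min(z_a,z_b)$;*
- *(c) $R_{ab}\le\omega_a-z_b$.*

*Proof.* Part (a) follows from the concavity of $\tanh$ on $[0,\infty)$. For the other parts, write
$$R_{ab}=\mathbb E\tanh\Big(\frac{\beta u_a}2-\frac{\beta u_b}2\Big)+\tanh\Big(\frac{g_a}2-\frac{g_b}2\Big).$$
For $s,s'\ge0$, the subtraction formula gives
$$\tanh(s-s')-\tanh s+\tanh s'=\tanh s\,\tanh s'\,\tanh(s-s').$$
The right side has absolute value at most $\min(\tanh s,\tanh s')$. Since $\tanh$ is odd and 1-Lipschitz, we also have $\tanh(s-s')\le s-\tanh s'$. Applying these two facts to both terms of $R_{ab}$ gives (b) and (c). ∎

If $z$ is balanced, then (2) gives $|z_a-(Qz)_a|\le\sum_bQ_{ab}\min(z_a,z_b)\le\min(z_a,(Qz)_a)$. Together with the equation at the root, this yields
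$$\tfrac12Qz\le z\le2Qz,\qquad(Qz)_o=z_o.\tag{4}$$

The next lemma supplies all our lower bounds on $H$.

**Lemma A.2.** *Let $\mathcal A=\{0,\dots,L\}$, with $\nu_{j-1,j}>0$ for every $j$. Given $0<z_1\le\dots\le z_L$, put $z_0=\sum_{b\ge1}\nu_{0b}z_b/\sum_{b\ge1}\nu_{0b}$ and*
$$e_j=\frac1{\nu_{j-1,j}}\sum_{a\ge j>b}\nu_{ab}(z_a-z_b).$$
*If $|e_j|\le z_{j-1}$ for $2\le j\le L$, then $H(\nu)\ge z_L/z_0$.*

*In particular, suppose a family of designs has weights $\nu_{j-1,j}=\Omega(\epsilon)$ and all other off-diagonal weights $O(\epsilon^2)$. Then $\liminf_{\epsilon\to0}H\ge2^{L-1}$.*

*Proof.* Take root $0$. Set $\Delta_{j-1,j}=-\Delta_{j,j-1}=e_j$ for $j\ge2$, and set all other entries to zero. Sum the left sides of the equations in (2) over $a\ge j$. This sum vanishes for $j\ge2$ by the choice of $e_j$, for $j=1$ by the choice of $z_0$, and for $j=0$ by antisymmetry. Hence each equation holds, and $z$ is balanced.

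For the last claim, take $z_j=\theta^{j-1}$ for $j\ge1$, with $1<\theta<2$. As $\epsilon\to0$, we have $z_0\to1$ and $e_j\to(\theta-1)z_{j-1}<z_{j-1}$. Now let $\theta\to2$. ∎

## B Proof of Theorem 4.1

**Upper bound.** Let $\hat r$ be the population fit, let $o$ maximize it, and take $z$ from Lemma A.1. Fix $\omega>\omega_o=\beta W_o/2$. Define $\Delta_{ab}=R_{ab}-z_a+z_b$ for $a,b\ne o$, and let $\Delta$ vanish in row and column $o$.

By connectivity, the Dirichlet problem
$$z'_o=\omega,\qquad\sum_b\nu_{ab}(z'_a-z'_b+\Delta_{ab})=0\quad(a\ne o)$$
has a unique solution. The equation at $o$ then holds too, by antisymmetry.

Put $v_a=z'_a-z_a$ for $a\ne o$, and $v_o=0$. Subtracting (1) from the equation at $a\ne o$ gives
$$\sum_b\nu_{ab}(v_a-v_b)=\nu_{ao}(\omega-z_a-R_{oa})\ge0,$$
where the inequality is Lemma A.1(c). If $v$ had a negative minimum, it would be attained at all neighbors of any minimizer, and hence at $o$. So $v\ge0$.

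Lemma A.1(b) now gives $|\Delta_{ab}|\le\min(z'_a,z'_b)$, so $z'$ is balanced. Since also $z'_o\ge z_o$, part (a) gives
$$\tau W^\star\le\max_az_a\le\max_az'_a\le H(\nu)\,\omega.$$
Letting $\omega\downarrow\beta W_o/2$ proves the upper bound.

**Lower bound.** Let $z$ be balanced with root $o$, matrix $\Delta$ and $z_o=1$. Put $\bar z=\max_az_a$. The equation at $o$ shows that $\bar z$ is attained at some action other than $o$.

*Step 1: a random ranking.* We use the standard description of a graphical zonotope by linear orders (see, e.g., [6]), and include the short argument. For a linear order on $\mathcal A\setminus\{o\}$, let $\operatorname{sgn}(a,b)$ be $1$ if $a$ precedes $b$, $-1$ if $b$ precedes $a$, and $0$ if $a=b$. For any vector $\phi$, with all sums over $a,b\ne o$,
$$\sum_{a,b}\phi_a\nu_{ab}\Delta_{ab}=\frac12\sum_{a,b}\nu_{ab}\Delta_{ab}(\phi_a-\phi_b)\le\frac12\sum_{a,b}\nu_{ab}\min(z_a,z_b)\,|\phi_a-\phi_b|.$$
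For an order that sorts $\phi$ decreasingly, the right side equals $\sum_{a,b}\phi_a\nu_{ab}\min(z_a,z_b)\operatorname{sgn}(a,b)$. By the separating hyperplane theorem, there is therefore a random order whose means $S_{ab}=\mathbb E\operatorname{sgn}(a,b)$ satisfy
$$\sum_{b\ne o}\nu_{ab}\min(z_a,z_b)S_{ab}=\sum_b\nu_{ab}\Delta_{ab}\qquad(a\ne o).\tag{5}$$

*Step 2: the population.* Fix small $\eta,\xi>0$. Each annotator draws this random order and an independent $U$, uniform on $[0,1]$. Let $j_a$ be the position of $a$ in the order. Set
$$u_a=\Big(1-\frac{j_a}{\sqrt\beta}\Big)\mathbf 1\{U<\eta z_a\}\quad(a\ne o),\qquad u_o=\frac2\beta\operatorname{artanh}\Big(\frac{\eta(1+\xi)}{1-\eta\bar z}\Big)\mathbf 1\{U\ge\eta\bar z\}.$$
These utilities lie in $[0,1]$ for large $\beta$. As $\beta\to\infty$, the margins converge, for $a,b\ne o$, to
$$M^\infty_{ab}=\eta\big(z_a-z_b+\min(z_a,z_b)S_{ab}\big),\qquad M^\infty_{ob}=\eta(1+\xi-z_b).\tag{6}$$
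The welfares satisfy
$$W^\star\to\eta\bar z,\qquad\beta W_o/2=\eta(1+\xi)(1+O(\eta^2)).\tag{7}$$

*Step 3: the root wins.* For small $\eta$, the limiting margins lie in $(-1,1)$. Let $\hat r^\infty$ be their population fit. Equations (1), (2), (5) and (6) give
$$\sum_b\nu_{ab}\tanh\frac{\hat r^\infty_a-\hat r^\infty_b}2=\sum_b\nu_{ab}M^\infty_{ab}=-\eta\xi\,\nu_{ao}\qquad(a\ne o).$$
If $a\ne o$ maximizes $\hat r^\infty$, every term on the left is nonnegative. Then $a$ is not adjacent to $o$, and all its neighbors are maximizers. The set of maximizers other than $o$ is thus closed under adjacency, and connectivity forces it to be empty.

By continuity of the fit, $o$ is also the unique maximizer for all large $\beta$. Use (7) and let $\eta,\xi\to0$. This gives $\liminf_\beta2\,\mathrm{Dist}_\beta(\nu)/\beta\ge\bar z$. Taking the supremum over $z$ completes the proof. ∎

## C Proof of Theorem 4.2

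**Lemma C.1.** *Let $\nu=[p,\mu]$. If $z\ge0$ and $\frac12Qz\le z\le2Qz$, then $\max_az_a\le4\min_a(Qz)_a$.*

*Proof.* With $\lambda_a=p_a/(p_a+\mu_a)$, we have $(Qz)_a=\lambda_az(\mu)+(1-\lambda_a)z(p)$. It therefore suffices to show that $z(\mu)$ and $z(p)$ are within a factor of two.

Put $m=z(\mu)$ and $d=m-2z(p)$, and suppose $d>0$. Then
$$2(Qz)_a=(1+\lambda_a)m-(1-\lambda_a)d.$$
Define $F_a=(3\lambda_a-1)z_a+(1-2\lambda_a)m$. Direct summation gives
$$\sum_a(p_a+\mu_a)F_a=2z(p)-m=-d.$$
If $\lambda_a\le1/3$, the bound $z_a\le(1+\lambda_a)m$ gives $F_a\ge3\lambda_a^2m\ge0$. If $\lambda_a>1/3$, the bound $z_a\ge(Qz)_a/2$ gives
$$F_a\ge\tfrac34(1-\lambda_a)^2m-\tfrac14(3\lambda_a-1)(1-\lambda_a)d\ge-d/12.$$
The sum is thus at least $-d/6$, a contradiction. Exchanging $p$ and $\mu$ proves the other direction. ∎

**Part (i).** Lemma C.1 and (4) give $H\le4$. For the reverse inequality, apply Lemma A.2 with $L=3$ and
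$$p=(0,\ 1-\epsilon,\ 0,\ \epsilon),\qquad\mu=(\epsilon,\ \epsilon^2,\ 1-\epsilon-2\epsilon^2,\ \epsilon^2).$$

**Part (ii).** For each $(x,a)$, generate in advance an i.i.d. list of opponents and labels. The learner reads the next entry whenever it selects $(x,a)$. This has the same law as Algorithm 1.

Consider the number of wins against $b$ among the first $n$ entries, and likewise the number of losses. By Bernstein's inequality, each differs from its mean by at most $\sqrt{2n\mu_b\ell}+\ell$, except with probability $2e^{-\ell}$. A union bound over $x$, $a$, $b$, both outcomes and $n\le T$ makes all these bounds hold with probability at least $1-\delta$. We work on this event.

Fix $x$. Let $p$ be the empirical distribution of the actions selected there, and let $\nu=[p,\mu]$. For $a\ne b$, let $N_{ab}$ count the times $a$ beat $b$, in either position. Then
$$|N_{ab}-T_x\nu_{ab}f(a,b)|\le2\sqrt{T_x\nu_{ab}\ell}+2\ell.$$
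With $\hat f_{ab}=\rho(\hat r_a-\hat r_b)$, the gradient is
$$\partial_a\mathcal L_T=\sum_{b\ne a}\big(N_{ab}(1-\hat f_{ab})-N_{ba}\hat f_{ab}\big).$$
Put $d_a=T_x\sum_b\nu_{ab}\ge T_x\mu_{\min}$. By Cauchy–Schwarz,
$$\Big|\partial_a\mathcal L_T-\frac{d_a}2\sum_bQ_{ab}R_{ab}\Big|\le2\sqrt{K\ell d_a}+2K\ell.$$
Let $\kappa=K\ell/(T_x\mu_{\min})$. Since $|\partial_a\mathcal L_T|\le1\le K\ell$ and $|R_{ab}|\le2$, we obtain
$$\Big|\sum_bQ_{ab}R_{ab}\Big|\le\min(2,\ 4\sqrt\kappa+6\kappa)\le10\sqrt\kappa=:\zeta.\tag{8}$$

Take $z$ from Lemma A.1. Part (b) and (8) give $|z_a-(Qz)_a|\le\min(z_a,(Qz)_a)+\zeta$. Hence the vector $z+\zeta$ satisfies the hypothesis of Lemma C.1. Part (c) and (8) give $(Qz)_a\le\omega_a+\zeta$. Combining these facts with part (a), for every $a$,
$$\tau W^\star+\zeta\le4(\omega_a+2\zeta)=2\beta W_a+2g_a+8\zeta.$$
Average over $a\sim\pi$ and rearrange. ∎

## D Proof of Theorem 4.3

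Use the population from Step 2 of Appendix B with $o=0$, $z=(1,1,\theta,\theta^2)$ and the fixed order $1,2,3$. That construction does not require $z$ to be balanced. Take $1<\theta<2$ and $0<\xi<\theta-1$. By (6),
$$M^\infty_{01}=\eta\xi,\qquad M^\infty_{12}=\eta(2-\theta),\qquad M^\infty_{23}=\eta\theta(2-\theta),\qquad M^\infty_{02}<0.$$
Choose $\theta$ close to $2$ and $\eta,\xi$ small. For all large $\beta$, (7) gives $W^\star\ge c\beta W_0$. Also $M_{02}<0$ and $m:=\min(M_{01},M_{12},M_{23})>0$. Let $\mu=(\epsilon,\epsilon,1-3\epsilon,\epsilon)$, with $\epsilon$ so small that $8\sqrt\epsilon<m$ and $f^\mu(0)<1/2$.

Let $p$, $\nu$ and $R$ refer to the first $t$ steps. Apply (8) with $\delta=t^{-2}$ and use the Borel–Cantelli lemma. Since $R_{aa}=0$, almost surely
$$\nu_{ab}|R_{ab}|\le2\sum_{k\notin\{a,b\}}\nu_{ak}+o(1)\qquad(a\ne b).\tag{9}$$
If $|R_{j-1,j}|\le8\sqrt\epsilon+o(1)$, then $\hat r_{j-1}-\hat r_j$ is bounded below by a positive constant. At such times, once $t$ is large, an optimistic rule does not select $j$.

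Suppose that action $0$ is selected only finitely often, so $p_0\to0$. We apply (9) three times.

1. We have $\nu_{32}\ge p_3/2$ and $\nu_{30}+\nu_{31}\le2\epsilon$. Whenever $p_3\ge\sqrt\epsilon$, this gives $|R_{23}|\le8\sqrt\epsilon+o(1)$, so action $3$ is not selected. Hence $\limsup p_3\le\sqrt\epsilon$.

2. Eventually $p_1+p_2\ge1/2$, so $\nu_{12}\ge\max(p_1,\epsilon)/2$. Also $\nu_{10}+\nu_{13}=2\epsilon p_1+\epsilon(p_0+p_3)$. Thus $|R_{12}|\le8\epsilon+4\sqrt\epsilon+o(1)\le8\sqrt\epsilon+o(1)$. Action $2$ is selected only finitely often, so $p_2\to0$.

3. Eventually $p_1\ge1/2$, so $\nu_{01}\ge\epsilon/2$, while $\nu_{02}+\nu_{03}\le\epsilon^{3/2}+o(1)$. Thus $|R_{01}|\le4\sqrt\epsilon+o(1)$, and action $1$ is selected only finitely often.

The last conclusion contradicts $p_1\ge1/2$. ∎

## E Proofs of Theorems 5.1 and 5.2

The first proof rests on the fact that independent draws can balance a level set only near one of their two means. For $h>0$ and nonnegative $X,Y$, let $C_h$ be the event $\min(X,Y)\le h<\max(X,Y)$, and put
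$$\psi_h=\big(\max(X,Y)-2\min(X,Y)\big)\mathbf 1_{C_h}.$$

**Lemma E.1.** *Let $X,Y\ge0$ be independent and finitely supported, with means $m$ and $m'$. If $\Pr(C_h)>0$ and $\mathbb E\psi_h\le0$, then $h\in[m/2,2m]\cup[m'/2,2m']$.*

*Proof.* Assume $m\le m'$. One of the events $\{Y\le h<X\}$ and $\{X\le h<Y\}$ has positive probability and contributes a nonpositive amount to $\mathbb E\psi_h$. For the first event, independence gives
$$\max(h,m)\le\mathbb E[X\mid X>h]\le2\,\mathbb E[Y\mid Y\le h]\le2\min(h,m').$$
The second event gives the same inequality with $m$ and $m'$ exchanged. Either way, $m/2\le h\le2m'$.

It remains to exclude $2m<h<m'/2$. We claim the pointwise bound $\psi_h\ge Y(1-X/h)-h$.

- Outside $C_h$, the left side is zero and the right side is nonpositive.
- If $Y\le h<X$, the left side is at least $-h$ and the right side is at most $-h$.
- If $X\le h<Y$, the left side minus the right side is $h+XY/h-2X\ge0$.

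For $h$ in the excluded range, taking expectations gives $\mathbb E\psi_h\ge m'(1-m/h)-h>m'/2-h>0$, a contradiction. ∎

**Proof of Theorem 5.1.** Let $z$ be balanced with $z_o=1$ and maximum $\bar z$. Fix $h\in[1,\bar z)$. Sum the equations in (2) over $\{a:z_a>h\}$. The internal terms cancel and $\Delta_{ab}\ge-z_b$, so
$$\sum_{z_a>h\ge z_b}\nu_{ab}(z_a-2z_b)\le0.$$
A component $[\pi_i,\pi_j]$ contributes its mixture weight times $\mathbb E\psi_h$, where $X$ and $Y$ are the values of $z$ at independent draws from $\pi_i$ and $\pi_j$. Components that do not cross the cut contribute zero. By connectivity at least one component crosses it, so some crossing component has $\mathbb E\psi_h\le0$.

By Lemma E.1, the $n$ intervals $[z(\pi_i)/2,\,2z(\pi_i)]$ therefore cover $[1,\bar z)$. Each covers length at most $2$ on the $\log_2$ scale. Moreover, $1=(Qz)_o$ is a convex combination of the numbers $z(\pi_i)$, so one of them is at most $1$. Its interval covers length at most $1$. Hence $\log_2\bar z\le2n-1$.

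For sharpness, take $L=2n$. Let $\pi_i$ put mass $\epsilon$ on each of $2i-2$ and $2i$, mass $\epsilon^2$ on each action outside $\{2i-2,2i-1,2i\}$, and the rest on $2i-1$. Lemma A.2 applies to $\frac1n\sum_i[\pi_i,\pi_i]$ and gives $\liminf H\ge2^{2n-1}$. ∎

**Proof of Theorem 5.2.** *Upper bound.* Let $\alpha>2/3$, and let $z$ be balanced with $z_o=1$ and maximum $\bar z$. Let $m\le m'$ be the two numbers $z(p)$ and $z(\mu)$ in increasing order. The row sums of (3) are $d_a=(2-\alpha)p_a+\alpha\mu_a$, with $\sum_ad_a=2$, and
$$d_a(Qz)_a=(1-\alpha)\sum_b\nu'_{ab}z_b+\alpha p_az(\mu)+\alpha\mu_az(p).$$
The last two terms carry at least a fraction $\lambda=\alpha/(2-\alpha)>1/2$ of the weight. By (4),
$$\bar z\le2\lambda m'+2(1-\lambda)\bar z,\qquad1=(Qz)_o\ge\lambda m.$$
By (4) and Cauchy–Schwarz,
$$z(p)\ge\frac12\sum_ap_a(Qz)_a\ge\frac\alpha2\,z(\mu)\sum_a\frac{p_a^2}{d_a}\ge\frac\alpha4\,z(\mu).$$
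In the same way $z(\mu)\ge\frac\alpha4z(p)$, so $m'\le4m/\alpha$. Combining these bounds gives
$$\bar z\le\frac8{\alpha(2\lambda-1)}=\frac{8(2-\alpha)}{\alpha(3\alpha-2)}\le\frac{16}{3\alpha-2}.$$

*Lower bound.* For $\alpha=1$ the claim is just $H\ge1$, so assume $\alpha<1$. Fix any $Z>1$ with $(3\alpha-2)Z<\alpha$. The affine function
$$s\mapsto s-\frac\alpha{2(1-\alpha)}(s-1)$$
is positive at $1$ and at $Z$, and hence on $[1,Z]$. For large $L$, equally spaced points $1=z_1<\dots<z_L=Z$ therefore satisfy
$$0<z_j-z_{j-1}+\frac\alpha{2(1-\alpha)}(z_j-1)<z_{j-1}\qquad(2\le j\le L).\tag{10}$$

Let the learner propose the pair $\{j-1,j\}$ with probability $c_j\propto\epsilon^{j-1}$, for $1\le j\le L$. Let $\mu$ put mass $\epsilon^L$ on each nonzero action and the rest on $0$. We apply Lemma A.2 as $\epsilon\to0$.

The edge $\{0,1\}$ dominates all other edges from $0$ to a different action, so $z_0\to1$. For $j\ge2$, consider the edges between $\{j,\dots,L\}$ and its complement. The edge $\{j-1,j\}$ has weight $(1-\alpha+o(1))c_j$. The edge $\{0,j\}$ has weight $(\alpha/2+o(1))c_j$. All others have weight $o(c_j)$.

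Thus $e_j$ converges to the middle expression in (10), and $H_\alpha\ge Z$. If $\alpha\le2/3$, every $Z>1$ is allowed. Otherwise, let $Z$ increase to $\alpha/(3\alpha-2)$. ∎
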